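# Optimal Mutation Couplings for Multilevel Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the Euler scheme and a non-constant diffusion coefficient, the multilevel particle filter (MLPF) reaches mean square error $\mathcal O(\varepsilon^2)$ at cost $\mathcal O(\varepsilon^{-5/2})$. This article determines how far that cost can be lowered by changing only the coupling of the fine and coarse Euler transitions. The diffusion is uniformly elliptic, of any dimension, and has smooth coefficients with bounded derivatives. A coupling of the schemes with steps $h$ and $2h$ is constructed which has exact marginals and expected cost $\mathcal O(h^{-1})$, and whose end points, from a common start, are *equal* with probability $1-\mathcal O(h)$. The resulting MLPF has expected cost $\mathcal O(\varepsilon^{-2}\log(\varepsilon)^2)$ at any fixed time. This holds for all bounded measurable test functions and all measurable likelihoods bounded above and away from zero. A smooth scalar example shows that no coupling improves this order, including the logarithm. In the same example, couplings that look ahead by at most $(2h)^\theta$, $0<\theta\le1$, cost at least a multiple of $\varepsilon^{-2-\theta/2}$. In particular, no step-by-step coupling improves on $\varepsilon^{-5/2}$.

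## 1 Introduction

Multilevel Monte Carlo [9] saves work when consecutive discretizations can be simulated close to each other. The MLPF of Jasra, Kamatani, Law and Zhou [13] applies this to filtering by means of two couplings. Fine and coarse particles share their Brownian increments during mutation, and their resampling indices are maximally coupled. A pair at distance $\sqrt h$ is separated by resampling with probability of order $\sqrt h$. For the Euler scheme, the variance bound per particle is therefore $\mathcal O(\sqrt h)$ instead of $\mathcal O(h)$, and the cost is $\mathcal O(\varepsilon^{-5/2})$. It is asked in [13] whether the lost rate can be recovered.

Most later work alters the resampling. Optimal transport is used in [12, 20], and [2] obtains asymptotic variance $\mathcal O(h)$ by sorting, in one dimension. Others give up the exact marginals and correct by weights [14]. The cost $\mathcal O(\varepsilon^{-2}\log(\varepsilon)^2)$ is reported in [15], for $C^2$ test functions, with three filters driven by an antithetic Milstein scheme. Closest to the present construction, Jasra and Yu [16] obtain asymptotic variance $\mathcal O(h)$ from a maximal coupling of the predictors. Their method evaluates transition densities, which are not available for a composition of many Euler steps. As for lower bounds, Beh, Del Moral and Jasra [4] prove one of order $h$ for maximally coupled resampling. It concerns common moves and large samples, under a nondegeneracy condition.

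Here the algorithm of [13] is kept and its mutation coupling is optimized. The weak error of the Euler scheme has order $h$ even for measurable functions [3], so its laws are much closer than shared increments suggest. Wasserstein bounds of this kind appear in [1, 7]. The difficulty is to *simulate* a coupling of that quality for the price of an Euler path. Path branching [10] reduces the variance for indicator functions, but it averages many paths and does not give such a pair.

The main result is an exact coupling, of linear expected cost, whose end points differ with probability $\mathcal O(h)$. No earlier construction of this kind seems to be known. It restores the variance rate $h$ at every sample size and removes all continuity assumptions on the likelihood and test function. A matching lower bound is then proved over all couplings and all sample allocations. It also shows that the improvement requires anticipation of the noise.

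## 2 Set Up

The signal solves $dX_t=a(X_t)dt+b(X_t)dW_t$ in $\mathbb R^d$ from a fixed $x_0$, where $b$ is a $d\times d$ matrix. The observation $y_m$ at time $m=1,2,\dots$ has likelihood $G_m(x)=G(y_m,x)$.

**Assumption 2.1.** The coefficients $a,b$ are smooth, their derivatives of every positive order are bounded, and $bb^T\ge\lambda I$ for some $\lambda>0$.

**Assumption 2.2.** $G$ is measurable, bounded, and bounded away from zero.

Let $h_l=2^{-l}$. Write $Q^l$ for the Euler kernel over unit time with step $h_l$, and $Q^\infty$ for the exact kernel. The associated filters are $\hat\eta^l_m$ and $\hat\eta^\infty_m$. A *mutation coupling* at level $l\ge1$ is a kernel $M^l((x,x'),\cdot)$ with marginals $Q^l(x,\cdot)$ and $Q^{l-1}(x',\cdot)$.

Let $\tau\in[2h_l,1]$ be a power of two. The coupling has *look-ahead* $\tau$ if $M^l((x_0,x_0),\cdot)$ is the terminal law of a process $(X_j,Y_j)_{0\le j\le1/\tau}$, started at $(x_0,x_0)$, with the following property. Given the past of the pair up to $j$, the variables $X_{j+1}$ and $Y_{j+1}$ have the laws of the fine and coarse schemes run for time $\tau$ from $X_j$ and $Y_j$. Every coupling has look-ahead 1. Shared increments have look-ahead $2h_l$, as do reflection, maximal or optimal transport couplings applied at each coarse step.

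Unit cost is charged for real arithmetic, elementary functions, uniform and Gaussian draws, and evaluations of $G$, the test function, and $a,b$ with their first two derivatives.

## 3 Multilevel Particle Filters with Coalescing Mutations

### 3.1 The Multilevel Particle Filter

The levels $l=0,\dots,L$ are run independently. Level $l\ge1$ starts with $N_l$ pairs at $(x_0,x_0)$ and repeats three steps [13].

1. Move the pairs independently by $M^l$, giving $(U^i_{m,1},U^i_{m,2})$.
2. Form normalized weights $w^i_k\propto G_m(U^i_{m,k})$, $k=1,2$, and set
$$A_{l,m}(\varphi)=\sum_i\{w^i_1\varphi(U^i_{m,1})-w^i_2\varphi(U^i_{m,2})\}.$$
3. Draw $N_l$ pairs of ancestors independently. With probability $\alpha=\sum_iw_1^i\wedge w_2^i$, a common index is drawn in proportion to $w_1\wedge w_2$. Otherwise two independent indices are drawn in proportion to $(w_1-w_2)_+$ and $(w_2-w_1)_+$.

Level 0 is a bootstrap filter with estimate $A_{0,m}(\varphi)$. The estimator is $\hat\eta_m^{\rm ML}=\sum_{l=0}^LA_{l,m}$.

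### 3.2 A Small Rotation of the Noise

Fix $l\ge1$ and a starting point $x$, and put $h=h_l$, $n=1/(2h)$. The noise
$$\xi=(\xi_0,\xi_0',\dots,\xi_{n-1},\xi_{n-1}')$$
is standard Gaussian in $\mathbb R^{2nd}$. It has $2n$ *blocks* of size $d$, forming $n$ *pairs*. Differentiation in $\xi$ is denoted by $\nabla$. A vector field on $\mathbb R^{2nd}$ is *predictable* if each of its blocks depends only on earlier blocks of $\xi$.

With $X_0=Y_0=x$, the two schemes are
$$\begin{aligned}X_{j+1/2}&=X_j+ha(X_j)+\sqrt h\,b(X_j)\xi_j,\\ X_{j+1}&=X_{j+1/2}+ha(X_{j+1/2})+\sqrt h\,b(X_{j+1/2})\xi_j',\\ Y_{j+1}&=Y_j+2ha(Y_j)+\sqrt h\,b(Y_j)(\xi_j+\xi_j').\end{aligned}$$
Let $I+D_j$ be the Jacobian of $Y_j\mapsto Y_{j+1}$. The derivative flow and an approximate inverse are
$$J_{j+1}=(I+D_j)J_j,\qquad K_{j+1}=K_j(I-D_j+D_j^2),\qquad J_0=K_0=I.$$
Put $\mathsf c(y)(p,p')=(\partial b(y)[b(y)p])p'$. For $q\le d$, define the matrix $g_j^q$ by requiring $p'\cdot g_j^qp$ to be coordinate $q$ of $K_j\mathsf c(Y_j)(p,p')$.

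Two kinds of predictable field are used. Their entries in pair $j$ are
$$u^q:\ \big(2\sqrt h\,b(Y_j)^{-1}J_j\mathbf e_q,\ 0\big),\qquad v(g):\ \big(0,\ \sqrt h\,g_j\xi_j\big),$$
where $\mathbf e_q$ is a coordinate vector. Set
$$B^q=\langle\xi,u^q\rangle,\qquad S^q=\langle\xi,v(g^q)\rangle,\qquad \dot g_j=\sum_q\nabla g_j^q[u^q].$$
With $r=2d+1$, define a matrix with $r$ columns and a vector in $\mathbb R^r$ by
$$W_0=\big(u^1,\dots,u^d,v(g^1),\dots,v(g^d),v(\dot g)\big),\qquad F_0=\sqrt h\,(S,-B,1).$$

The error $X_n-Y_n$ is close to $\sqrt hJ_nS$, as in [18]. A shift of the coarse noise along the Bismut–Elworthy–Li directions $u^q$ [8] cancels it, but changes the Gaussian density at order $\sqrt h$. Shifts along the fields $v$ undo that change and hardly move the end point. The displacement $W_0F_0$ is thus nearly divergence free, and divergence-free fields preserve Gaussian measure [6]. This is a transport version of the duality argument for weak errors in [5].

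### 3.3 The Exact Coupling

Three modifications turn this approximation into an exact algorithm.

**Truncation.** Fix an elementary smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let $s_k$ be the sum of the squared entries in the first $k$ block rows of $W_0$. Obtain $W$ by multiplying block row $k$ by $\chi(\sqrt h s_k)$. For $f\in\mathbb R^r$ put $\bar f=\chi(|f|^2/\sqrt h)f$. Then $W$ is predictable and
$$|W|^2\le2h^{-1/2},\qquad|\bar f|^2\le2h^{1/2}.\tag{1}$$

**Matching the end points.** Put $\kappa=\sqrt\lambda\,h$. Let $\tilde b$ be $b$ times the Cholesky factor of $I-\lambda h\,b^{-1}b^{-T}$, a matrix with spectrum in $[1/2,1]$. Define $\tilde X,\tilde Y$ like $X_n,Y_n$, except that the last block $\xi'_{n-1}$ is multiplied by $\tilde b$ in place of $b$. Since $h\tilde b\tilde b^T+\kappa^2I=hbb^T$, adding independent $\mathcal N(0,\kappa^2I)$ noise restores the Euler laws. Two Newton steps are taken:
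$$e_i(\xi)=\tilde Y\big(\xi+W(\xi)\bar F_i(\xi)\big)-\tilde X(\xi),\qquad F_{i+1}=F_i-(K_ne_i,0,0),\qquad F=\bar F_2.$$

**An explicit inverse.** The map $T(\xi)=\xi+W(\xi)F(\xi)$ cannot be inverted explicitly. It is therefore replaced by a bijection on a larger space, in the manner of [11]. Put
$$F^*=5F-10F\circ T+10F\circ T^2-5F\circ T^3+F\circ T^4,$$
$$\Sigma_0=(\nabla F_0)W_0,\qquad\Sigma=\Sigma_0\mathbf 1\{|\Sigma_0|\le1/2\}.$$
For $z\in\mathbb R^r$, define $\Lambda(\xi,z)=(\omega,z')$ by
$$\vartheta=F(\xi)+h^2z,\qquad\omega=\xi+W(\xi)\vartheta,\qquad z'=h^{-2}(I+\Sigma(\omega))(\vartheta-F^*(\omega)),\tag{2}$$
and set
$$R(\xi,z)=\exp\{\tfrac12(|\xi|^2+|z|^2-|\omega|^2-|z'|^2)\}\det(I+\Sigma(\omega)).$$
To invert $\Lambda$, recover $\vartheta$ from the last equation of (2). Then recover $\xi$ block by block, which is possible because $W$ is predictable.

The kernel $M_*^l((x,x),\cdot)$ is sampled as follows, using the rejection form of maximal coupling [22].

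1. Draw a standard Gaussian $(\xi,z)$. Keep $(\omega,z')=\Lambda(\xi,z)$ with probability $1\wedge R(\xi,z)$.
2. If it is not kept, draw standard Gaussian vectors $(\omega,z')$ until one is accepted. The acceptance probability is $(1-1/R(\Lambda^{-1}(\omega,z')))_+$.
3. Return a draw from a maximal coupling of $\mathcal N(\tilde X(\xi),\kappa^2I)$ and $\mathcal N(\tilde Y(\omega),\kappa^2I)$.

From distinct starting points, $M_*^l$ uses shared increments.

## 4 Theoretical Results

### 4.1 Main Result

The cost bound is stated first, and then the property of $M^l_*$ that implies it.

**Theorem 4.1 (MLPF).** *Suppose Assumptions 2.1 and 2.2 hold and the MLPF uses $M_*^l$. For each $m\ge1$ there is $C(m)<\infty$ such that, for all data, all measurable $|\varphi|\le1$, all $L$ and all $N_0,\dots,N_L\ge1$,*
$$\mathbb E\big[(\hat\eta_m^{\rm ML}(\varphi)-\hat\eta_m^\infty(\varphi))^2\big]\le C(m)\Big\{\sum_{l=0}^L\frac{h_l}{N_l}+\Big(\sum_{l=0}^L\frac1{N_l}\Big)^2+h_L^2\Big\}.$$
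*Hence mean square error $\mathcal O(\varepsilon^2)$ at time $m$ is attained at expected cost $\mathcal O(\varepsilon^{-2}\log(\varepsilon)^2)$.*

*Proof.* The inequality follows from Proposition C.1 and the independence of the levels. Take $L=\lceil\log_2(1/\varepsilon)\rceil$ and $N_l=\lceil\varepsilon^{-2}Lh_l\rceil$. Each of the three terms is then $\mathcal O(\varepsilon^2)$. By Theorem 4.2, the expected cost is $\mathcal O(\sum_lN_l/h_l)=\mathcal O(\varepsilon^{-2}L^2)$. $\square$

**Theorem 4.2 (Coalescence).** *Under Assumption 2.1 there is $C<\infty$ such that the following holds for all $l\ge1$ and $x\in\mathbb R^d$. The kernel $M_*^l$ is a mutation coupling, one draw has expected cost at most $C/h_l$, and*
$$M_*^l\big((x,x),\{(u,u'):u\ne u'\}\big)\le C(1+|x|)^Ch_l.$$

The proof is in Appendices A and B. Summing over levels and using weak convergence of the Euler scheme gives the familiar estimate
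$$\|Q^l(x,\cdot)-Q^\infty(x,\cdot)\|_{\rm tv}\le C(1+|x|)^Ch_l.\tag{3}$$

### 4.2 Lower Bounds

In the next result only the Euler steps, $\mathcal C=\sum_lN_l/h_l$, are counted. Any further work needed to sample a coupling is free.

**Theorem 4.3.** *Consider the scalar model and test function of Section 5. There are constants $c,\varepsilon_0,l_0,N_*>0$ such that the following holds for all mutation couplings $M^l$, with look-aheads $\tau_l$. Put $\delta_l=h_l/\sqrt{\tau_l}$.*

*(i) For the data $(y_1,y_2)=(1,0)$, $l\ge l_0$ and $N_l\ge N_*$,*
$$\operatorname{var}A_{l,2}(\varphi)\ge c\min\{\delta_l/N_l,\ \delta_l^2\}.$$

*(ii) Let $\varepsilon\le\varepsilon_0$. Suppose $L,N_0,\dots,N_L$ give mean square error at most $\varepsilon^2$ at times 1 and 2, for all data. Then $\mathcal C\ge c\,\varepsilon^{-2}\log(\varepsilon)^2$. If also $\tau_l\le(2h_l)^\theta$ for all $l$, where $0<\theta\le1$, then $\mathcal C\ge c\,\varepsilon^{-2-\theta/2}$.*

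*Proof.* Part (i) is proved in Appendix D. For (ii), first take $y_1=0$, so that the likelihood is constant. The mean square error at time 1 is then
$$(Q^L\varphi(0)-Q^\infty\varphi(0))^2+\sum_lV_l/N_l,$$
where $V_l$ is the variance of one summand at level $l$. By (4) below, $h_L\le C\varepsilon$. By Lemma D.3, $N_l\ge c\delta_l^2/\varepsilon^2$ for $l_0\le l\le L$.

Let $\mathcal L=\{l\ge l_0:h_l\ge K\varepsilon\}$, with $K$ a large constant, and recall that $\delta_l\ge h_l$. Every $l\in\mathcal L$ has $l\le L$ and $N_l\ge N_*$. For these levels the second alternative in (i) exceeds $\varepsilon^2$, so the first applies. Independence of the levels gives $c\sum_{\mathcal L}\delta_l/N_l\le\varepsilon^2$. By the Cauchy–Schwarz inequality,
$$\mathcal C\ge c\,\varepsilon^{-2}\Big(\sum_{l\in\mathcal L}\tau_l^{-1/4}\Big)^2.$$
The first claim follows from $\tau_l\le1$. For the second, keep only the finest level of $\mathcal L$, where $h_l<2K\varepsilon$. $\square$

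| Couplings allowed | Lower bound on cost | Matching upper bound |
|---|---|---|
| Look-ahead $2h_l$ | $\varepsilon^{-5/2}$ | [13] |
| Look-ahead at most $(2h_l)^\theta$, $0<\theta<1$ | $\varepsilon^{-2-\theta/2}$ | not claimed |
| All | $\varepsilon^{-2}\log(\varepsilon)^2$ | Theorem 4.1 |

## 5 An Example

Let
$$dX_t=\sqrt{1+X_t^2}\,dW_t,\qquad x_0=0,\qquad G(y,x)=\frac{2+y\varphi(x)}6,\quad y\in\{-1,0,1\}.$$
The test function $\varphi:\mathbb R\to[0,1]$ is smooth and nondecreasing. It vanishes on $(-\infty,-1]$, and $\varphi'$ has compact support and is positive on $[1,2]$. It also satisfies
$$Q^l\varphi(0)-Q^{l-1}\varphi(0)\ge ch_l\qquad(l\ge1).\tag{4}$$
Assumptions 2.1 and 2.2 hold, as do the Lipschitz conditions on $G$ and $\varphi$ in [13].

The construction of $\varphi$ uses the classical weak error analysis ([21], [17, Ch. 14]). If $g$ is smooth with derivatives of polynomial growth, then so is $u(t,x)=\mathbb E[g(X_1)\mid X_t=x]$. One Euler step of size $h$ from $(t,x)$ changes the expectation of $u$ by at most
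$$Ch^2(1+|x|)^C\|g\|,\qquad\|g\|=\max_{k\le4}\sup_y\frac{|g^{(k)}(y)|}{(1+|y|)^3}.\tag{5}$$

Let $Z$ have a smooth even density supported in $[-1,1]$. Define $f$ by $f(-1)=0$ and $f'(x)=2\mathbb E(x+Z)_+$. Then $f(x)+f(-x)-x^2$ is constant. The Euler law is symmetric with second moment $k(h_l)-1$, where $k(h)=(1+h)^{1/h}$. Since $k'\le-c$ on $(0,1]$,
$$Q^lf(0)-Q^{l-1}f(0)=\tfrac12\{k(h_l)-k(2h_l)\}\ge ch_l.$$
Put $f_\Gamma(x)=\int_{-1}^xf'(t)\chi(t/\Gamma)dt$. Then $\|f-f_\Gamma\|\le C/\Gamma$. By (5), the last inequality holds for $f_\Gamma$, with $c/2$, once $\Gamma\ge2$ is large. Take $\varphi=f_\Gamma/\sup f_\Gamma$.

## 6 Conclusions

For smooth elliptic diffusions, the rate lost in the Euler MLPF can be recovered through the mutation coupling alone. The best worst-case order obtainable in this way is $\varepsilon^{-2}\log(\varepsilon)^2$, and no step-by-step coupling reaches it.

The upper bound is for a fixed time and for expected cost, and it asks more smoothness of $a,b$ than [13] does. One draw makes a fixed but sizeable number of passes along the path, and practical performance has not been tested. The lower bounds concern the algorithm of Section 3.1 with Euler marginals. Sharpness for intermediate look-aheads and the hypoelliptic case are left open.

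## A Estimates for the Euler Schemes

### A.1 Notation

In Appendices A and B, $\lesssim$ hides a factor $C(1+|x|)^C$. Here $C$ may depend on the orders of moments and derivatives, but not on $l$, $x$ or a time index. Tensors carry the Hilbert–Schmidt norm.

For a smooth function of $\xi$ with values in a Euclidean space, write $\Phi=\mathsf O(h^s)$ if $\|\nabla^k\Phi\|_{L^p}\lesssim h^s$ for all $k\ge0$ and $p\ge2$. A function with values in a space of fixed dimension is *slow* if every partial derivative of order $k\ge0$ has $L^p$ norm $\lesssim h^{k/2}$, for all $p$.

The chain rule and the inequalities of Hölder and Minkowski give the following rules.

- Orders add under products, and $\nabla$ preserves order.
- Slow functions are $\mathsf O(1)$, and so are fields whose blocks are $\mathsf O(\sqrt h)$.
- In fixed dimension, a smooth map with derivatives of polynomial growth preserves slowness and the order $\mathsf O(1)$.

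The Gaussian divergence is $\delta(V)=\langle\xi,V\rangle-\operatorname{div}V$. It equals $\langle\xi,V\rangle$ for predictable $V$, and $\delta(\Phi V)=\Phi\delta(V)-\nabla\Phi[V]$. By Meyer's inequalities [19, Prop. 1.5.7], $\delta$ is bounded from the Gaussian Sobolev space $\mathbb D^{k+1,p}$ to $\mathbb D^{k,p}$, uniformly in the dimension. Thus $\delta$ preserves order.

Let $\mathbb E_j$ denote conditioning on the pairs before $j$. This also preserves order. A function $f_j$ of the pairs up to $j$ is an *increment of order $s$* if
$$f_j=\mathsf O(h^{s+1/2}),\qquad\mathbb E_jf_j=\mathsf O(h^{s+1}).$$
A linear map $\Gamma_j$ depending on these pairs is *tame* if $|\mathbb E_j\Gamma_j|\le Ch$ and $\mathbb E_j|\Gamma_j|^p\le C_ph^{p/2}$ for all $p$, in operator norm and with deterministic constants.

### A.2 Recursions

Suppose $Z_{j+1}=(I+\Gamma_j)Z_j+\rho_j$, where $\Gamma_j$ is tame, $Z_0$ is deterministic and $\rho_j$ depends on the pairs up to $j$. Burkholder's inequality in Hilbert space gives
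$$\Big\|\sum_{i<j}\Gamma_iZ_i\Big\|_{L^p}^2\le Ch\sum_{i<j}\|Z_i\|_{L^p}^2.$$
By Gronwall's lemma,
$$\max_j\|Z_j\|_{L^p}\le C\max_j\Big\|Z_0+\sum_{i<j}\rho_i\Big\|_{L^p}.\tag{6}$$

**Lemma A.1.** *Let $Z_0=0$ and $Z_{j+1}=(I+\Gamma_j)Z_j+f_j$. If the $\Gamma_j$ are tame increments of order 0 and the $f_j$ are increments of order $s$, then $Z_j=\mathsf O(h^s)$.*

*Proof.* Use induction on $k\ge0$. The tensor $\nabla^kZ_j$ satisfies the same recursion with forcing
$$\rho_j=\nabla^k(\Gamma_jZ_j+f_j)-\Gamma_j\nabla^kZ_j.$$
This involves only derivatives of $Z_j$ of order below $k$, so $\|\rho_j\|_{L^p}\lesssim h^{s+1/2}$.

Write $\rho_j=\rho_j'+\rho_j''$, where $\rho_j''$ contains the entries with at least one derivative in pair $j$. The tensors $\rho_j''$ have disjoint supports. Their partial sums therefore have $L^p$ norm $\lesssim\sqrt n\,h^{s+1/2}\le h^s$. For the other part,
$$\mathbb E_j\rho_j'=\nabla^k\big((\mathbb E_j\Gamma_j)Z_j+\mathbb E_jf_j\big)-(\mathbb E_j\Gamma_j)\nabla^kZ_j$$
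has norm $\lesssim h^{s+1}$. Burkholder's inequality bounds the partial sums of $\rho_j'$ by $\lesssim h^s$. Now apply (6). $\square$

**Lemma A.2.** *The quantities $X_j,Y_j,J_j,K_j,B,g_j^q,\dot g_j$ are slow. Consequently $W_0=\mathsf O(1)$ and $F_0=\mathsf O(\sqrt h)$.*

*Proof.* Treat $X,Y,J,K$ and the partial sums of $B$ in that order. Each satisfies
$$Z_{j+1}=Z_j+\Psi(Z_j,Z_j^-,h,\sqrt h\xi_j,\sqrt h\xi_j'),$$
where $Z^-$ collects the chains already treated. The fixed smooth map $\Psi$ has derivatives of polynomial growth and vanishes when its last three arguments vanish. Its derivative $\partial_1\Psi$ in the first argument is tame, because $\partial a$ and $\partial b$ are bounded.

Consider $\Psi$, or any derivative of it in the first two arguments, at past-measurable arguments with moments $\lesssim1$. Taylor expansion in the last three arguments shows that it has $L^p$ norm $\lesssim\sqrt h$, and that its conditional mean has norm $\lesssim h$. Write $\Psi(Z_j,\cdot)=\int_0^1\partial_1\Psi(tZ_j,\cdot)dt\,Z_j+\Psi(0,\cdot)$. Then (6) gives $\|Z_j\|_{L^p}\lesssim1$.

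Now use induction on the order $k\ge1$ of a partial derivative $\partial_\mu$, and let $j_0$ be the last pair that it involves. Then $\partial_\mu Z_j=0$ for $j\le j_0$. At the next step only lower derivatives of $Z_{j_0}$ occur, and each differentiation in pair $j_0$ brings a factor $\sqrt h$. Hence $\|\partial_\mu Z_{j_0+1}\|_{L^p}\lesssim h^{k/2}$. For $j>j_0$,
$$\partial_\mu Z_{j+1}=(I+\partial_1\Psi)\partial_\mu Z_j+\rho_j.$$
Each term of $\rho_j$ is a derivative of $\Psi$ in its first two arguments, times a past-measurable factor of norm $\lesssim h^{k/2}$. Burkholder's inequality and (6) complete the induction.

The matrix $g_j^q$ is a smooth function of $(Y_j,K_j)$, so it is slow. Finally, $\dot g_j$ is a sum of $\mathcal O(1/h)$ terms, each $h$ times a slow function. The blocks of $W_0$ are thus $\mathsf O(\sqrt h)$, and $S,B$ are divergences of its columns. $\square$

### A.3 Expansions

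**Lemma A.3.** *The following hold.*

1. $J_jK_j=I+\mathsf O(\sqrt h)$.
2. $X_n-Y_n=\sqrt hJ_nS+\mathsf O(h)$.
3. $\nabla Y_n[u^q]=J_n\mathbf e_q+\mathsf O(h)$.
4. *If $\Phi$ and the $g_j$ are slow, and $g_j$ depends only on the pairs before $j$, then $\nabla\Phi[v(g)]=\mathsf O(\sqrt h)$.*

*Proof.* (1) The matrix $Z_j=J_jK_j-I$ satisfies
$$Z_{j+1}=(I+D_j)Z_j(I-D_j+D_j^2)+D_j^3.$$
Lemma A.1 applies with $s=1/2$.

(2) Two fine steps from $X_j$ differ from one coarse step from $X_j$ by
$$h\{a(X_{j+1/2})-a(X_j)\}+\sqrt h\{b(X_{j+1/2})-b(X_j)\}\xi_j'=h\mathsf c(X_j)(\xi_j,\xi_j')+f_j.$$
Here and below, $f_j$ denotes some increment of order 1. Put $\Delta_j=X_j-Y_j$, and let $I+\bar D_j$ be the average Jacobian of the coarse step along the segment from $Y_j$ to $X_j$. Then
$$\Delta_{j+1}=(I+\bar D_j)\Delta_j+h\mathsf c(X_j)(\xi_j,\xi_j')+f_j,$$
so $\Delta_j=\mathsf O(\sqrt h)$ by Lemma A.1. It follows that replacing $\bar D_j$ by $D_j$, and $\mathsf c(X_j)$ by $\mathsf c(Y_j)$, only changes $f_j$.

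Write $\mathsf c_j=\mathsf c(Y_j)(\xi_j,\xi_j')$ and $Z_j=\Delta_j-hJ_j\sum_{i<j}K_i\mathsf c_i$. Then
$$Z_{j+1}=(I+D_j)Z_j+h(I-J_{j+1}K_j)\mathsf c_j+f_j.$$
The matrix $I-J_{j+1}K_j$ is $\mathsf O(\sqrt h)$ and is affine in $(\xi_j,\xi_j')$. The middle term is therefore $\mathsf O(h^{3/2})$ with conditional mean zero. Lemma A.1 gives $Z_n=\mathsf O(h)$, and $h\sum_{i<n}K_i\mathsf c_i=\sqrt hS$.

(3) The vector $Z_j=\nabla Y_j[u^q]-2hjJ_j\mathbf e_q$ satisfies $Z_{j+1}=(I+D_j)Z_j-2hD_jJ_j\mathbf e_q$. The forcing is an increment of order 1, and $2hn=1$.

(4) Take $\Phi$ scalar. Let $V$ be the field whose entries in pair $j$ are $(g_j^T\partial_{\xi_j'}\Phi,0)$. Then
$$\nabla\Phi[v(g)]=\sqrt h\langle\xi,V\rangle=\sqrt h\{\delta(V)+\operatorname{div}V\}.$$
The blocks of $V$ are $\mathsf O(\sqrt h)$, so $\delta(V)=\mathsf O(1)$. Since $g_j$ does not depend on $\xi_j$, each term of $\operatorname{div}V$ contains a second derivative of $\Phi$ and is $\mathsf O(h)$. Hence $\operatorname{div}V=\mathsf O(1)$. $\square$

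**Proposition A.1.** *The field $V_0=W_0F_0$ satisfies*
$$\nabla Y_n[V_0]=X_n-Y_n+\mathsf O(h),\qquad\delta(V_0)=\mathsf O(h).$$

*Proof.* The first identity follows from parts 2–4 of Lemma A.3. For the second, the product rule gives
$$h^{-1/2}\delta(V_0)=\sum_q\{S^qB^q-\nabla S^q[u^q]\}-\sum_q\{B^qS^q-\nabla B^q[v(g^q)]\}+\langle\xi,v(\dot g)\rangle.$$
The products cancel, and $\nabla B^q[v(g^q)]=\mathsf O(\sqrt h)$ by part 4. Moreover,
$$\sum_q\nabla S^q[u^q]=\langle\xi,v(\dot g)\rangle+2h\sum_{q,j}\xi_j'\cdot g_j^qb(Y_j)^{-1}J_j\mathbf e_q.$$
The last term is a sum of increments of order $1/2$. It is $\mathsf O(\sqrt h)$ by Lemma A.1. $\square$

## B Results for the Coupling

Truncation has no effect at any polynomial order. Indeed, the derivatives of $\chi(\sqrt hs_k)$ are bounded, uniformly in $k$, by polynomials in $|W_0|,|\nabla W_0|,\dots$. Thus $W=\mathsf O(1)$. The difference $W-W_0$ vanishes on the open set $\{\sqrt h|W_0|^2<1\}$, whose complement has probability $\lesssim h^s$ for every $s$. Hence $W-W_0=\mathsf O(h^s)$ for every $s$. In the same way, $\bar f-f=\mathsf O(h^s)$ whenever $f=\mathsf O(\sqrt h)$.

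**Lemma B.1.** *Let $\Phi=\mathsf O(h^s)$. For all $k,p$,*
$$\Big\|\sup_{|\vartheta|\le2h^{1/4}}|(\nabla^k\Phi)(\xi+W(\xi)\vartheta)|\Big\|_{L^p}\lesssim h^s.\tag{7}$$
*If $f=\mathsf O(\sqrt h)$ and $|f|\le2h^{1/4}$, then $\Phi(\xi+Wf)=\Phi+\mathsf O(h^{s+1/2})$.*

*Proof.* For fixed $\vartheta$, the field $V=W\vartheta$ is predictable, and $|V|^2\le8$ by (1). Put $\mathcal E=\exp(-\langle\xi,V\rangle-|V|^2/2)$. Under the measure $\mathcal E\,d\mathbb P$, the vector $\xi+V$ is standard Gaussian. Also $\mathbb E\mathcal E^{-1}\le e^8$. The Cauchy–Schwarz inequality gives
$$\mathbb EH(\xi+V)\le e^4\|H\|_{L^2}\qquad(H\ge0).$$
The function $t\mapsto|(\nabla^k\Phi)(\xi+h^{1/4}Wt)|$ has gradient at most $\sqrt2|(\nabla^{k+1}\Phi)(\xi+h^{1/4}Wt)|$. Apply the Sobolev embedding on the ball $\{|t|\le2\}\subset\mathbb R^r$, with $p>r$, and take expectations. This proves (7).

By (7) and the chain rule, $(\nabla\Phi)(\xi+tWf)=\mathsf O(h^s)$ uniformly in $t\in[0,1]$. In this step the factors $I+t\nabla(Wf)$ are bounded in operator norm. Multiplying by $Wf$ and integrating in $t$ gives the last claim. $\square$

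**Lemma B.2.** *One has $e_2=\mathsf O(h^2)$ and $F^*\circ T=F+\mathsf O(h^3)$. Both $F$ and $F^*$ equal $F_0+\mathsf O(h)$.*

*Proof.* The Cholesky factor is $I$ plus $h$ times a function that is bounded, with all its derivatives, uniformly in $h$. So $\tilde X-X_n$ and $\tilde Y-Y_n$ are $\mathsf O(h^{3/2})$. For $f$ as in Lemma B.1,
$$(\nabla\tilde Y)(\xi+Wf)=\nabla Y_n+\mathsf O(\sqrt h).$$
Integrate this from $f=0$ to $f=\bar F_0$. Proposition A.1 then gives $e_0=\mathsf O(h)$. Integrating from $\bar F_i$ to $\bar F_{i+1}$ and using Lemma A.3(3) gives
$$e_{i+1}=e_i-\{J_nK_n+\mathsf O(\sqrt h)\}e_i+\mathsf O(h^2).$$
By Lemma A.3(1), $e_1=\mathsf O(h^{3/2})$ and $e_2=\mathsf O(h^2)$. In particular $F=F_0+\mathsf O(h)$.

Let $\mathsf T\Phi=\Phi\circ T$. By Lemma B.1, the operator $I-\mathsf T$ raises the order by $1/2$. The remaining claims follow from
$$F^*=\sum_{i=0}^4(I-\mathsf T)^iF,\qquad\mathsf TF^*=F-(I-\mathsf T)^5F.\qquad\square$$

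*Proof of Theorem 4.2.*

**Marginals.** The map $\Lambda$ is the composition
$$(\xi,z)\mapsto(\xi,\vartheta)\mapsto(\omega,\vartheta)\mapsto(\omega,z').$$
The middle map is triangular with unit diagonal, and the others are affine in the second variable. So $\Lambda$ multiplies volume by $\det(I+\Sigma(\omega))>0$. If $\gamma$ is the standard Gaussian density, then $\Lambda(\xi,z)$ has density $\gamma'=\gamma/(R\circ\Lambda^{-1})$.

Step 1 contributes $\gamma\wedge\gamma'$ to the law of $(\omega,z')$, and step 2 contributes $(\gamma-\gamma')_+$. Thus $\omega$ is standard Gaussian, as is $\xi$. Step 3 then gives the two Euler marginals.

**Cost.** The chains and their derivatives along the $r$ columns of $W_0$ are generated by forward recursions of fixed dimension. These use at most two derivatives of $a,b$. Each evaluation of $\Lambda$, $\Lambda^{-1}$ or $R$ needs a fixed number of such passes, and so costs $\mathcal O(n)$. If step 2 is entered with probability $\pi>0$, each trial succeeds with the same probability $\pi$. The expected number of trials is therefore at most one. Step 3, done by the same rejection method, has bounded expected cost.

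**Coalescence.** Let $(\omega,z')$ be the proposal in step 1, and put
$$\Omega=\{h^2|z|\le h^{1/4}/2,\ |\Sigma_0(\omega)|\le1/2\}.$$
The first condition implies $|\vartheta|\le2h^{1/4}$. Hence (7) controls derivatives on the triangle with vertices $\xi,T(\xi),\omega$. Since $\Sigma_0=\mathsf O(\sqrt h)$, it also gives $\mathbb P(\Omega^c)\lesssim h$.

Write $O(h^s)$ for a variable whose restriction to $\Omega$ has every $L^p$ norm $\lesssim h^s$. Then $\omega-\xi=O(\sqrt h)$ and $\omega-T(\xi)=h^2Wz=O(h^2)$. Taylor's formula and Lemma B.2 give
$$\Sigma(\omega)=\Sigma_0(\xi)+O(h),\qquad F^*(\omega)=F(\xi)+h^2\Sigma_0(\xi)z+O(h^3).$$
Substituting in (2),
$$z'=(I+\Sigma_0(\xi))(I-\Sigma_0(\xi))z+O(h)=z+O(h).$$
Next, $\log\det(I+\Sigma(\omega))=\operatorname{tr}\Sigma_0(\xi)+O(h)$. Since $W$ is predictable,
$$\tfrac12(|\omega|^2-|\xi|^2)=\delta(W)\cdot\vartheta+O(h)=\delta(W_0)\cdot F_0+O(h),$$
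where $\delta$ acts on columns. By the product rule and Proposition A.1,
$$\log R=-\delta(W_0)\cdot F_0+\operatorname{tr}\Sigma_0+O(h)=-\delta(V_0)+O(h)=O(h).$$
As $(1-R)_+\le|\log R|$, step 1 rejects with probability $\lesssim h$.

Finally, $\tilde Y(\omega)-\tilde X(\xi)=e_2+O(h^2)=O(h^2)$. After an acceptance, step 3 returns different points with conditional probability at most $|\tilde Y(\omega)-\tilde X(\xi)|/\kappa=O(h)$. $\square$

## C Results for the Filter

**Proposition C.1.** *In the setting of Theorem 4.1, put $\hat\eta_m^{-1}=0$ and $\mathcal A_l=A_{l,m}(\varphi)-(\hat\eta_m^l-\hat\eta_m^{l-1})(\varphi)$. There is $C=C(m)$ such that*
$$\mathbb E\mathcal A_l^2\le Ch_l/N_l,\qquad|\mathbb E\mathcal A_l|\le C/N_l,\qquad|(\hat\eta_m^l-\hat\eta_m^\infty)(\varphi)|\le Ch_l.$$

*Proof.* Fix $l\ge1$ and write $N=N_l$. All weights are at most $C/N$, and the Euler kernels preserve polynomial moment bounds uniformly in $l$. So the particles, before and after resampling, have moments bounded uniformly in $l$ and $N$.

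Let $\pi_p=\mathbb P(U^1_{p,1}\ne U^1_{p,2})$. If a fraction $\rho$ of the pairs are unequal, then $1-\alpha\le C\rho$. A resampled pair is then unequal with conditional probability at most $C\rho$. Theorem 4.2 gives $\pi_1\le Ch_l$ and $\pi_{p+1}\le C\pi_p+Ch_l$. Hence $\pi_p\le Ch_l$ for $p\le m$.

Write $Q_1=Q^l$ and $Q_2=Q^{l-1}$. For $k=1,2$ define, backwards in $p$,
$$f_{m,k}=G_m\varphi,\quad g_{m,k}=G_m,\qquad f_{p,k}=G_pQ_kf_{p+1,k},\quad g_{p,k}=G_pQ_kg_{p+1,k}.$$
These functions are bounded, and the $g_{p,k}$ are bounded away from zero. By (3) and induction,
$$|f_{p,1}-f_{p,2}|(x)+|g_{p,1}-g_{p,2}|(x)\le C(1+|x|)^Ch_l.\tag{8}$$
The filter for $Q_k$ is $Q_kf_{1,k}(x_0)/Q_kg_{1,k}(x_0)$. The same induction with $Q_2=Q^\infty$ therefore proves the third claim.

Let $\mu^N_{p,k}$ be the empirical law of the $U^i_{p,k}$. Let $\mu_{p,k}$ be their conditional law given the mutated particles up to time $p-1$. Put
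$$E_{p,k}=\frac{\mu^N_{p,k}(f_{p,k})}{\mu^N_{p,k}(g_{p,k})}-\frac{\mu_{p,k}(f_{p,k})}{\mu_{p,k}(g_{p,k})}.$$
Each marginal of the resampling is multinomial. So for $p\ge2$, the second ratio at time $p$ equals the first ratio at time $p-1$. Thus $\mathcal A_l=\sum_{p=1}^m(E_{p,1}-E_{p,2})$.

Condition on the past, so that the pairs are i.i.d., and drop $p$. Let $\phi_k=f_k-g_k\mu_k(f_k)/\mu_k(g_k)$. It has mean zero, and $E_k=\mu_k^N(\phi_k)/\mu_k^N(g_k)$. Put
$$s=\mathbb E\big[(f_1(U_1)-f_2(U_2))^2+(g_1(U_1)-g_2(U_2))^2\mid\text{past}\big].$$
The variable $\phi_1(U_1)-\phi_2(U_2)$ has conditional second moment at most $Cs$. Now
$$E_1-E_2=\frac{\mu_1^N(\phi_1)-\mu_2^N(\phi_2)}{\mu_1^N(g_1)}-\frac{\mu_2^N(\phi_2)\{\mu_1^N(g_1)-\mu_2^N(g_2)\}}{\mu_1^N(g_1)\mu_2^N(g_2)}.$$
The first term has second moment at most $Cs/N$. In the second, the braces have mean at most $\sqrt s$ in modulus and variance at most $s/N$. The factor $\mu_2^N(\phi_2)$ is bounded and has second moment at most $C/N$. So this term also has second moment at most $Cs/N$. By (8), $\mathbb Es\le C\pi_p+Ch_l^2\le Ch_l$, which proves the first claim.

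The conditional mean of $E_k$ equals that of $\mu_k^N(\phi_k)\{1/\mu_k^N(g_k)-1/\mu_k(g_k)\}$. This is $\mathcal O(1/N)$ by the Cauchy–Schwarz inequality, which proves the second claim. At level 0 only $E_{p,1}$ occurs, and its second moment is at most $C/N_0$. $\square$

## D Lower Bounds for the Example

This appendix concerns the model of Section 5, and the notation of Sections 3.2 and 3.3 is no longer in force. Write $h=h_l$, $\tau=\tau_l$ and $\delta=h/\sqrt\tau$. Note that $\delta\le\sqrt h\le\sqrt\tau$. No constant depends on the coupling. The variables $\zeta,\zeta'$ are independent standard normals.

### D.1 The Price of a Short Look-Ahead

Fix a nonzero odd smooth function $F$, supported in $[-1,1]$ and nonnegative on $[0,1]$.

**Lemma D.1.** *Let $X^x,Y^x$ be the fine and coarse schemes run for time $\tau$ from $x\in[1,2]$. For sufficiently small $\tau$,*
$$\Big|\mathbb EF\Big(\frac{X^x-x}{\sqrt\tau}\Big)-\mathbb EF\Big(\frac{Y^x-x}{\sqrt\tau}\Big)\Big|\ge c\delta.$$

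*Proof.* Put $\sigma=\sqrt\tau$, $\rho=h/\tau$, $k=1/(2\rho)$ and $\mathsf a(z)=1+(x+\sigma z)^2$. The rescaled fine step has kernel $P_\rho f(z)=\mathbb Ef(z')$, where $z'=z+\sqrt{\rho\mathsf a(z)}\zeta$. Then
$$P_\rho^2f(z)=\mathbb Ef\big(z'+\sqrt{\rho\mathsf a(z')}\zeta'\big),\qquad P_{2\rho}f(z)=\mathbb Ef\big(z'+\sqrt{\rho\mathsf a(z)}\zeta'\big).$$
Let $f$ have four bounded derivatives. Expand in the variance of the last Gaussian, by the heat equation, and use
$$\mathsf a(z')-\mathsf a(z)=\mathsf a'(z)(z'-z)+\sigma^2(z'-z)^2.$$
Gaussian integration by parts in $\zeta$ gives
$$(P_\rho^2-P_{2\rho})f=\tfrac12\rho^2\mathsf a\mathsf a'P_{2\rho}f'''+\mathcal O(\rho^2\sigma^2)=\rho^2\sigma xb(x)^2P_{2\rho}f'''+\mathcal O(\rho^2\sigma^2),\tag{9}$$
with remainders of polynomial growth in $z$.

Every derivative of $\sqrt{\mathsf a}$ is $\mathcal O(\sigma)$. Consider an Euler scheme for this coefficient, with any step sizes and total time at most one. Burkholder's and Gronwall's inequalities give three bounds in every $L^p$:

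- it is within $\mathcal O(\sigma(1+|z|))$ of the scheme with constant coefficient $b(x)$;
- its derivative in the starting point $z$ is $1+\mathcal O(\sigma)$;
- its next three derivatives are $\mathcal O(\sigma)$.

Hence $f_i=P_{2\rho}^iF$ has four uniformly bounded derivatives, and $f_i'''=P_{2\rho}^iF'''+\mathcal O(\sigma)$. Also
$$P_\rho^{2(k-1-i)}P_{2\rho}^{i+1}F'''(0)=\mathbb EF'''(b(x)\zeta)+\mathcal O(\sigma).$$
By (9), the difference in the statement equals
$$\sum_{i<k}P_\rho^{2(k-1-i)}(P_\rho^2-P_{2\rho})f_i(0)=\frac\delta2\big\{xb(x)^2\mathbb EF'''(b(x)\zeta)+\mathcal O(\sigma)\big\}.$$
Since $b\ge1$, the quantity $\mathbb EF'''(b\zeta)=b^{-3}\mathbb E[F(b\zeta)(\zeta^3-3\zeta)]$ is negative. By continuity it is bounded away from zero for $x\in[1,2]$. $\square$

**Lemma D.2.** *Let $g$ be smooth, nondecreasing and nonconstant, with $g'$ of compact support. There are $c,\tau_0>0$ such that, if $(X,Y)\sim M^l((0,0),\cdot)$ and the look-ahead is $\tau\le\tau_0$, then*
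$$\mathbb E|g(X)-g(Y)|\ge c\delta.$$

*Proof.* Let $u$ be as in (5). The diffusion has full support and its flow has positive derivative. So $\partial_xu>0$ for $t<1$, and $\partial_xu\ge c$ on $[0,1/2]\times[0,3]$.

Let $(X_j,Y_j)$ be the process in the definition of look-ahead, and let $\mathbb E_j$ denote conditioning on its past. Put
$$Z_j=u(j\tau,X_j)-u(j\tau,Y_j),\qquad\Delta_j=Z_{j+1}-Z_j,\qquad e=\mathbb E|Z_{1/\tau}|.$$
The aim is to show $e\ge c\delta$. By (5), $\sum_j\mathbb E|\mathbb E_j\Delta_j|\le Ch$. In particular $\mathbb E|Z_j|\le e+Ch$.

Let $s=\beta\delta$, with $\beta\in(0,1)$ to be fixed. For $t=j\tau\in[1/4,1/2)$, consider
$$\Omega_j=\{X_j\in[1,2],\ |Z_j|\le s\}.$$
On this event write $x=X_j$ and $y=Y_j$. For small $\tau_0$, monotonicity of $u$ gives $y\in[0,3]$ and $|x-y|\le Cs$.

Define
$$A=u(t+\tau,X^x)-u(t,x),\qquad B_y=u(t+\tau,Y^y)-u(t,y),$$
with the $Y^y$ driven by a common noise. On $[0,3]$,
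$$\partial_yB_y=\partial_xu(t+\tau,Y^y)\partial_yY^y-\partial_xu(t,y)=\mathcal O(\sqrt\tau)\quad\text{in }L^1.$$
Hence $\mathbb E|B_x-B_y|\le C\beta h$. Define $H$ by
$$H\big(u(t+\tau,z)-u(t,x)\big)=\sqrt\tau F\big((z-x)/\sqrt\tau\big),$$
and extend it by zero. It is $C$-Lipschitz. Conditionally, $\Delta_j$ is the difference of two variables with the laws of $A$ and $B_y$. So Lemma D.1 gives
$$C\,\mathbb E_j|\Delta_j|\ge|\mathbb EH(A)-\mathbb EH(B_y)|\ge ch-C\beta h.$$
Fix $\beta$ so that $\mathbb E_j|\Delta_j|\ge c_1h$ on $\Omega_j$, with $c_1>0$. Reduce $\tau_0$ so that $c_1h\le s$.

Let $\ell_s(w)=w^2/(2s)$ for $|w|\le s$, and $\ell_s(w)=|w|-s/2$ otherwise. Comparing second derivatives in $w'$ gives
$$\ell_{2s}(w+w')-\ell_{2s}(w)-\ell_{2s}'(w)w'\ge\tfrac12\ell_s(w')\mathbf 1\{|w|\le s\}.$$
Sum this along $Z$, using $Z_0=0$, $|\ell_{2s}'|\le1$ and Jensen's inequality. The result is
$$e\ge\mathbb E\ell_{2s}(Z_{1/\tau})\ge\frac{c_1^2h^2}{4s}\sum_j\mathbb P(\Omega_j)-Ch.\tag{10}$$

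By convergence of the Euler scheme, $\mathbb P(X_j\in[1,2])\ge p_0>0$ for the $1/(4\tau)$ indices in this sum, when $\tau_0$ is small. If $e+Ch\le p_0s/2$, Markov's inequality gives $\mathbb P(\Omega_j)\ge p_0/2$, and (10) gives $e+Ch\ge c\delta$. In the other case this bound is immediate. Since $h=\sqrt\tau\delta$, reducing $\tau_0$ completes the proof. $\square$

Lemma D.2 will be used for three fixed functions. A common $\tau_0$ is chosen, small enough that each term $Ch$ below is absorbed by $c\delta$ when $\tau\le\tau_0$. When $\tau>\tau_0$, the quantities $\delta$ and $h$ are comparable.

**Lemma D.3.** *For large $l$, $V_l=\operatorname{var}(\varphi(X)-\varphi(Y))\ge c\delta^2$.*

*Proof.* By (3) and (4), the mean of $\varphi(X)-\varphi(Y)$ lies between $ch$ and $Ch$. The variable is nonpositive on $\{X\le-1\}$, an event of probability at least $c$. Hence $V_l\ge ch^2$, which suffices if $\tau>\tau_0$. Otherwise $\sqrt{V_l}\ge\mathbb E|\varphi(X)-\varphi(Y)|-Ch\ge c\delta$ by Lemma D.2. $\square$

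### D.2 Proof of Theorem 4.3(i)

Write $N=N_l$, $G=G(1,\cdot)$ and $\psi=Q^\infty\varphi$. Let $(X^i,Y^i)$ be the i.i.d. pairs at time 1, and let $\mathcal F$ be the $\sigma$-field they generate. For one resampled pair of indices $(I_1,I_2)$, put
$$B=\psi(X^{I_1})-\psi(Y^{I_2}),\qquad\nu=\mathbb E(\psi(X^1)-\psi(Y^1))^2.$$
Since $y_2=0$, the estimate $A_{l,2}$ is an average of conditionally i.i.d. terms. Condition on the ancestors, and use (3) to replace $Q^l\varphi$ and $Q^{l-1}\varphi$ by $\psi$. This gives
$$N\operatorname{var}A_{l,2}\ge\tfrac12\mathbb E\operatorname{var}(B\mid\mathcal F)-Ch^2.$$

As in Lemma D.2, $\psi'>0$. Hence $|G'|+|(G\psi)'|\le C\psi'$. The averages of $G(X^i)-G(Y^i)$ and of $(G\psi)(X^i)-(G\psi)(Y^i)$ thus have means $\mathcal O(h)$ and variances $\mathcal O(\nu/N)$. It follows that
$$\mathbb E\big[\mathbb E(B\mid\mathcal F)^2\big]\le C(h^2+\nu/N).$$
All weights are at least $c/N$, so common indices contribute at least $c\nu$ to $\mathbb EB^2$. Let $\mathcal R$ be the contribution of the independent draws to $\mathbb E(B^2\mid\mathcal F)$. For large $N_*$,
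$$N\operatorname{var}A_{l,2}\ge c\nu+\tfrac12\mathbb E\mathcal R-Ch^2.\tag{11}$$

Put $r_i=w_1^i-w_2^i$. If $\alpha<1$, let $t$ be the mean of $\psi(X^{I_1})$ under the independent draw. Independence gives
$$\mathcal R=\sum_i(r_i)_+(\psi(X^i)-t)^2+\sum_i(r_i)_-(\psi(Y^i)-t)^2.$$
Fix disjoint compact intervals $\mathcal I_1,\mathcal I_2$, and let $\iota_k^i=\mathbf 1\{X^i,Y^i\in\mathcal I_k\}$. The number $t$ is at distance at least $c$ from one of the sets $\psi(\mathcal I_k)$. Therefore
$$\mathcal R\ge c\min_{k=1,2}\sum_i|r_i|\iota_k^i,\tag{12}$$
and this is trivial if $\alpha=1$.

Let $\bar G_X,\bar G_Y$ be the two empirical means of $G$, and let $\Delta=\bar G_X-\bar G_Y$. Then
$$N\bar G_X\bar G_Y\,r_i=\bar G_Y\{G(X^i)-G(Y^i)\}-\Delta G(Y^i).\tag{13}$$
By (3) and (4), $ch\le\mathbb E\Delta\le Ch$. Also $\operatorname{var}\Delta\le C\nu/N$. It is claimed that
$$\mathbb E\mathcal R\ge c\delta-C\nu-C\sqrt{\nu/N}.\tag{14}$$

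**Case $\tau>\tau_0$.** Take both intervals in $(-\infty,-1]$, where $G$ is constant. By (12) and (13), $\mathcal R\ge c|\Delta|\min_k\hat p_k$, where $\hat p_k=N^{-1}\sum_i\iota_k^i$. If $X^1$ is in the middle third of $\mathcal I_k$ and $Y^1\notin\mathcal I_k$, then $|\psi(X^1)-\psi(Y^1)|\ge c$. So for large $l$,
$$\mathbb E\hat p_k\ge c-C\nu,\qquad\mathbb E\min_k\hat p_k\ge c-C\nu-N^{-1/2}.$$
Replacing $\Delta$ by its mean costs at most $C\sqrt{\nu/N}$. This proves (14) for large $N_*$.

**Case $\tau\le\tau_0$.** Take both intervals in $[1,2]$, where $G'\ge c$. By (12) and (13),
$$\mathcal R\ge c\min_kT_k-C|\Delta|,\qquad T_k=N^{-1}\sum_i|X^i-Y^i|\iota_k^i.$$
Choose $g_k$ as in Lemma D.2, with $g_k'$ supported in the middle third of $\mathcal I_k$. If $g_k(x)\ne g_k(y)$ and $x,y$ are not both in $\mathcal I_k$, the segment between them contains an outer third. Hence
$$|g_k(x)-g_k(y)|\le C|x-y|\mathbf 1\{x,y\in\mathcal I_k\}+C(\psi(x)-\psi(y))^2.$$
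Lemma D.2 gives $\mathbb ET_k\ge c\delta-C\nu$. Together with $\operatorname{var}T_k\le C\nu/N$ and $\mathbb E|\Delta|\le Ch+C\sqrt{\nu/N}$, this proves (14).

To conclude, put $\mu=\min\{\delta,N\delta^2\}$ and fix a small constant $c_2>0$. If $\nu\le c_2\mu$, then (14) gives $\mathbb E\mathcal R\ge c\delta$. Otherwise the first term of (11) is at least $c\mu$, and $\mathcal R\ge0$. In both cases
$$N\operatorname{var}A_{l,2}\ge c\mu-Ch^2.$$
Finally $h^2\le\delta^2=\mu\max\{\delta,1/N\}$, so the last term is absorbed when $l_0$ and $N_*$ are large. $\square$

## References

[1] Alfonsi, A., Jourdain, B. & Kohatsu-Higa, A. (2015). Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. *Electron. J. Probab.* 20.

[2] Ballesio, M., Jasra, A., von Schwerin, E. & Tempone, R. (2020). A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981.

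[3] Bally, V. & Talay, D. (1996). The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Relat. Fields* 104, 43–60.

[4] Beh, J., Del Moral, P. & Jasra, A. (2026). Multilevel filtering on manifolds with light Schrödinger bridges. arXiv:2611.22443.

[5] Clément, E., Kohatsu-Higa, A. & Lamberton, D. (2006). A duality approach for the weak approximation of stochastic differential equations. *Ann. Appl. Probab.* 16, 1124–1154.

[6] Cruzeiro, A. B. (1983). Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *J. Funct. Anal.* 54, 206–227.

[7] Davie, A. M. (2014). KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*. Springer.

[8] Elworthy, K. D. & Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125, 252–286.

[9] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

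[10] Giles, M. B. & Haji-Ali, A.-L. (2022). Multilevel path branching for digital options. arXiv:2209.03017.

[11] Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82, 711–732.

[12] Gregory, A., Cotter, C. J. & Reich, S. (2016). Multilevel ensemble transform particle filtering. *SIAM J. Sci. Comput.* 38, A1317–A1338.

[13] Jasra, A., Kamatani, K., Law, K. J. H. & Zhou, Y. (2017). Multilevel particle filters. *SIAM J. Numer. Anal.* 55, 3068–3096. arXiv:1510.04977.

[14] Jasra, A., Kamatani, K., Law, K. J. H. & Zhou, Y. (2018). Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. *SIAM J. Sci. Comput.* 40, A887–A902.

[15] Jasra, A., Maama, M. & Ombao, H. (2023). Antithetic multilevel particle filters. arXiv:2301.12371.

[16] Jasra, A. & Yu, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

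[17] Kloeden, P. E. & Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.

[18] Kurtz, T. G. & Protter, P. (1991). Wong–Zakai corrections, random evolutions, and simulation schemes for SDEs. In *Stochastic Analysis*. Academic Press.

[19] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[20] Sen, D., Thiery, A. H. & Jasra, A. (2016). On coupling particle filter trajectories. arXiv:1606.01016.

[21] Talay, D. & Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 483–509.

[22] Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration*. Springer.
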